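\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsfonts,amsmath,amssymb,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\SQ}{\mathrm{SQ}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}

\title{Statistical Query Lower Bounds for Agnostically Learning Halfspaces\\
under Every High-Entropy Marginal}
\author{Claude}
\date{Autonomous unpublished manuscript}

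\begin{document}
\maketitle

\begin{abstract}
We ask which marginal distributions make agnostic learning of halfspaces easy.
For the Gaussian and for the uniform distribution on the hypercube, reaching error
$\opt+\eps$ is known to require Statistical Query (SQ) complexity $d^{\Omega(1/\eps^2)}$.
The proofs use the symmetries of these distributions and leave open whether other
high-dimensional marginals are easier. We prove the same bound for \emph{each} marginal
whose entropy at a constant relative resolution is $d^{\Omega(1)}$. This covers every
log-concave distribution, every distribution on the hypercube with entropy $\Omega(d)$,
and the Gaussian perturbation of every distribution with bounded second moments.
The dependence on both the entropy and $\eps$ is optimal. We also determine the SQ
complexity of agnostic learning with a margin under every marginal on the unit ball,
up to polynomial changes in the parameters. Among marginals with polynomially bounded
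one-dimensional densities, a fully polynomial SQ learner exists exactly when the marginal
has polynomial covering numbers.

The main proof builds on a recent construction of Diakonikolas and Kane that prescribes
a sum of $k$-wise independent Gaussians modulo one. We apply it to the normal vector of
the halfspace, after decomposing the marginal into subgaussian pieces.
\end{abstract}

\section{Introduction}\label{sec:intro}

An agnostic learner~\cite{Hau92,KSS94} receives examples with arbitrary labels and must
predict almost as well as the best member of a given class. For halfspaces this is
computationally hard when the examples are arbitrary too~\cite{Dan16,Tie23}. Since the work
of Kalai, Klivans, Mansour and Servedio~\cite{KKMS08}, the standard response has been to
restrict the marginal distribution of the examples. We consider the version most favorable
to the learner, in which the marginal is fixed and known.

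\begin{definition}[Agnostic Learning under a Fixed Marginal]\label{def:agnostic}
Let $D$ be a distribution on $\R^d$. An algorithm, which may depend arbitrarily on $D$,
\emph{agnostically learns halfspaces under $D$ with excess error $\eps$} if the following
holds. For every distribution $P$ on $\R^d\times\{\pm1\}$ with marginal $D$, given access
to $P$, it outputs with probability at least $2/3$ a hypothesis $h:\R^d\to\{\pm1\}$ with
\[
\Pr_P[h(x)\ne y]\le \opt+\eps,\qquad\text{where}\quad
\opt=\inf_{f\text{ a halfspace}}\Pr_P[f(x)\ne y].
\]
\end{definition}

Under the Gaussian, $L_1$-polynomial regression solves this problem in time
$d^{O(1/\eps^2)}$~\cite{KKMS08,DKN10}. For fixed $\eps$, polynomial time is also achievable
under log-concave distributions~\cite{KKMS08}, product distributions~\cite{BOW10}, and
Gaussian perturbations of distributions with subexponential tails~\cite{KKM13}. In all of
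these results the exponent of $d$ grows with $1/\eps$. Fully polynomial algorithms under
log-concave marginals are known for weaker guarantees such as $O(\opt)+\eps$; see
\cite{ABL17} and the recent work~\cite{DKM26}.

Lower bounds of the matching form are known for far fewer marginals. For the Gaussian,
the Statistical Query (SQ) bound $d^{\Omega(1/\eps^2)}$ was proved in~\cite{DKPZ21},
following~\cite{DKZ20,GGK20}. Diakonikolas and Kane~\cite{DK26} extended it to a smoothed
benchmark, and there are reductions from noisy parity and from lattice
problems~\cite{KK14,DKR23,Tie23,HJ26}. For the uniform distribution on the hypercube, the
same exponent comes from the correlation between majority and parity~\cite{KKMS08}; see
\cite{DFT+15} for a general theory under product distributions. These SQ arguments turn one
hard labeling into many by rotating the space or permuting the coordinates.

Such a result shows that a family of marginals, say the log-concave ones, has a hard member.
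It does not say what happens under any other member. Rotation invariance and independence
are special properties, and the hardness could conceivably depend on them. The question we
address is:
\begin{center}
\emph{Under which marginals can halfspaces be agnostically learned efficiently?\\
Is any high-entropy marginal easier than the Gaussian?}
\end{center}
In the SQ model, we answer the second question in the negative. We answer the first for
fully polynomial complexity, given either a margin or a weak anti-concentration condition.

\paragraph{Statistical Query Model}
An SQ algorithm~\cite{Kea98} sees the input distribution only through approximate
expectations.

\begin{definition}[\textsc{STAT} Oracle]
A \emph{query} is a measurable function $q:\R^d\times\{\pm1\}\to[-1,1]$. Given $q$ and a
\emph{tolerance} $\tau>0$, the oracle may return any number within $\tau$ of $\E_P[q(x,y)]$.
\end{definition}

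An SQ learner must succeed for all valid answers. The model includes $L_1$-polynomial
regression~\cite{DFT+15}. SQ complexity under a fixed marginal has abstract
characterizations through large families of nearly uncorrelated
functions~\cite{BFJ+94,Fel12}. These do not identify the marginals for which halfspaces
give rise to such families.

\paragraph{Halfspaces}
We set $\sign(0)=1$. A \emph{halfspace} is a function $\pm\sign(w\cdot x-t)$ with
$w\in\R^d$ and $t\in\R$. For $\gamma>0$ we also use the margin benchmark
\[
\opt^{\gamma}=\inf_{\|w\|=1,\ t\in\R}\Pr_P[\,y(w\cdot x-t)\le\gamma\,],
\]
and we put $\opt^0=\opt$. Since $\opt\le\opt^\gamma$, a margin only makes learning easier.

\subsection{Our Results and Techniques}\label{ssec:results}

Our only assumption on the marginal is that some part of it is not concentrated on small balls.

\begin{definition}[Spread Distribution]\label{def:spread}
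Let $H>0$ and $r,\eta\in(0,1]$. A distribution $D$ on $\R^d$ is
\emph{$(H,r,\eta)$-spread} if there are a probability measure $\mu$ with $\eta\mu\le D$
and an affine map $A:\R^d\to\R^k$ such that, for $x\sim\mu$,
\[
\|Ax\|\le1\ \text{ almost surely},\qquad
\Pr[\,\|Ax-a\|\le r\,]\le e^{-H}\ \text{ for all }a\in\R^k .
\]
\end{definition}

Thus $H$ is a min-entropy at resolution $r$. The main case is that of constant $r$ and $\eta$.

\begin{theorem}[Main Result]\label{thm:main}
Let $D$ be $(H,r,\eta)$-spread, and let $\eta/\sqrt H\le\eps\le10^{-5}\eta r$. Put
\[
m=\Big\lfloor\Big(\frac{\eta r}{2\cdot10^4\,\eps}\Big)^2\Big\rfloor,
\qquad \Lambda=\frac{H\eps^2}{\eta^2}.
\]
Every SQ algorithm that agnostically learns halfspaces under $D$ with excess error $\eps$
makes more than $2^{m\Lambda^{1/8}}$ queries, or a query of tolerance less than
$(2\Lambda)^{-m/16}$.
\end{theorem}

For constant $r,\eta$ and $\eps\ge1/\sqrt H$, the resulting complexity is
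$(2H\eps^2)^{\Omega(1/\eps^2)}$. This is optimal up to the constant in the exponent.
Indeed, the Gaussian on $\R^H$ is $(H,\Omega(1),1/2)$-spread, and regression of degree
$O(1/\eps^2)$ on $\R^H$ uses $(2H\eps^2)^{O(1/\eps^2)}$ monomials. As soon as
$H=d^{\Omega(1)}$, the theorem excludes SQ complexity $f(\eps)\,\poly(d)$ for every
function $f$.

\begin{corollary}\label{cor:examples}
Let $D$ be any one of the following distributions.
\begin{enumerate}[label=(\alph*),leftmargin=0.9cm]
\item A distribution with $\E\|x\|^2\le d$ and density at most $L^d$, for a constant
$L\ge1$. This includes all products of centered unit-variance densities bounded by $L$.
\item A distribution on $\R^d$ with a log-concave density.
\item The law of $X+\sigma Z$, where $X$ is arbitrary with $\E\|X\|^2\le d$, the vector $Z$
is an independent standard Gaussian, and $\sigma\in(0,1]$ is a constant.
\item A distribution on $\{\pm1\}^d$ with Shannon entropy at least $\kappa d$ bits, for a
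constant $\kappa>0$.
\end{enumerate}
For $d\ge d_0$ and $d^{-1/3}\le\eps\le\eps_0$, every SQ agnostic learner for halfspaces under
$D$ needs $2^{d^{\Omega(1)}}$ queries or tolerance $d^{-\Omega(1/\eps^2)}$. The numbers
$d_0,\eps_0$ and the implied constants depend only on $L$, $\sigma$ or $\kappa$. In case (b)
they are universal.
\end{corollary}

The distributions in (c) contain an explicit Gaussian component, and those in (b) have nearly
Gaussian projections~\cite{EK08}, so in these cases one could try to import the Gaussian
bound. Our proof uses no such structure. For instance, (d) includes the uniform distribution
on an arbitrary set of $2^{d/100}$ points of the hypercube. To our knowledge, no
$d^{\omega(1)}$ bound as $\eps\to0$ arbitrarily slowly was previously known from an entropy
assumption alone.

Our second result has a much shorter proof and applies to all marginals $D$ on the unit ball.
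For $\delta\in(0,1/2]$, let $\Pi$ be the orthogonal projection onto the top
$\min\{d,\lceil\delta^{-3}\rceil\}$ eigenvectors of $\E_D[xx^\top]$, with ties broken
arbitrarily. Let $N_D(\delta)$ be the least number of balls of radius $\delta$ whose union
contains $\Pi x$ with probability at least $1-\delta$. Let $\SQ_D(\delta)$ be the infimum of
those $S\ge1$ for which $S$ queries of tolerance $1/S$ suffice to reach error
$\opt^{\delta}+\delta$ under $D$.

\begin{theorem}[Characterization for Every Marginal]\label{thm:char}
For every distribution $D$ on the unit ball of $\R^d$ and every $\delta\in(0,1/2]$,
\[
\SQ_D(3\delta)\le N_D(\delta)/\delta
\qquad\text{and}\qquad
\SQ_D(\delta^6/1000)\ge N_D(\delta)^{1/3}/5 .
\]
\end{theorem}

The upper bound comes from a histogram rule on the top principal components. So, up to
polynomial changes in the parameters, this rule is optimal among SQ algorithms under every
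marginal. Without a margin we obtain the following dichotomy.

\begin{corollary}\label{cor:dichotomy}
For each $d$, let $D_d$ be a distribution on the unit ball of $\R^d$ such that $w\cdot x$
has density at most $\poly(d)$ for every unit vector $w$. The following are equivalent.
\begin{enumerate}[label=(\roman*),leftmargin=0.9cm]
\item For all $d$ and $\eps$, halfspaces are agnostically learnable under $D_d$ with
$\poly(d/\eps)$ queries of tolerance $1/\poly(d/\eps)$.
\item For all $d$ and $\delta$, some $\poly(d/\delta)$ balls of radius $\delta$ cover all but
$\delta$ of the mass of $D_d$.
\end{enumerate}
When they hold, there is a learner that runs in time $\poly(d/\eps)$ on random examples and
needs to know only the polynomial bounds, not $D_d$ itself.
\end{corollary}

\paragraph{Technical Overview}
Start with labels whose conditional mean is $\cos(\omega(v\cdot x-t))$. For a suitable $t$,
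some halfspace has correlation $\Omega(1/\omega)$ with them, so we can afford
$\omega\approx1/\eps$. Periodic labels are a familiar source of
hardness~\cite{SVWX17,Sha18,DKR23,Tie23}. Averaging over a Gaussian $v$ produces the Gaussian
kernel, as for random Fourier features~\cite{RR07}, and this is enough for
Theorem~\ref{thm:char}. That calculation, however, never gives more than $e^{O(\omega^2)}$,
which is a constant when $\eps$ is fixed. To put the dimension in the base of the exponent,
we need low-order terms to vanish exactly. We use three ingredients.

The first is the key construction of~\cite[Section~3.2]{DK26}. Its authors write a Gaussian as
a sum of many Gaussians, each of which is uniform on $[0,1]$ with constant probability.
If at least $m$ summands are uniform, polynomials of degree less than $m$ carry no
information about the sum modulo one. We restate this as follows: for $\omega\gg\sqrt m$,
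the wave $e^{\ii\omega z}$ becomes \emph{exactly} orthogonal to these polynomials after
multiplication by a weight in $[0,1]$ with mean close to one
(Proposition~\ref{prop:wave}).

The second is to use this statement with the roles of $x$ and $v$ exchanged. We know nothing
about the law of $v\cdot x$ for fixed $v$. But for fixed $x$ and Gaussian $v$, the variable
$v\cdot x/\|x\|$ is exactly Gaussian. This exchange is classical in the study of typical
projections~\cite{DF84}. After it, the answer to any query is a function of $v$ with no
Hermite components of degrees $1,\dots,m-1$. The remaining components are small if independent
examples are nearly orthogonal with very high probability.

A spread distribution may fail that condition badly, since it can have clusters at many scales.
The third ingredient repairs this. We multiply the measure by a Gaussian bump centered where
the product has the largest mass. Maximality forces the product to be subgaussian around that
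center, and the entropy assumption keeps it away from the center. Removing such pieces
repeatedly decomposes half of the measure (Proposition~\ref{prop:pieces}). Decompositions into
concentrated pieces at a controlled cost in entropy appear in~\cite{Aus18,Eld20}; the version
we need has a short direct proof.

Each piece has its own center $a$, which shifts $v\cdot x$ by an uncontrolled amount
$v\cdot a$. Here the periodicity of the construction in~\cite{DK26} is useful. The shift only
multiplies the wave by a complex number of modulus one, so all pieces can be aligned with the
same halfspace at no cost.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\ii$ for the imaginary unit, and $\Nor_k$ for
the standard Gaussian on $\R^k$. The letter $G$ denotes a standard Gaussian on $\R$. Balls
are closed. For measures, $\nu\le\mu$ means that $\mu-\nu$ is a nonnegative measure. For
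$F:\R^k\to\mathbb C$, we put $\|F\|_p=\E_{v\sim\Nor_k}[|F(v)|^p]^{1/p}$.

Given a marginal $D$, let $P_0$ be the law of $(x,y)$ with $x\sim D$ and $y$ an independent
uniform sign. For a query $q$, let $q_1(x)=(q(x,1)-q(x,-1))/2\in[-1,1]$. Every $P$ with
marginal $D$ satisfies
\begin{equation}\label{eq:odd}
\E_P[q]-\E_{P_0}[q]=\E_P[\,y\,q_1(x)\,].
\end{equation}

\paragraph{Hermite Analysis}
Let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials for $\Nor_1$. Each
$F\in L_2(\Nor_k)$ is an orthogonal sum $\sum_jF^{[j]}$, where $F^{[j]}$ is its Hermite
component of degree $j$. We write $F^{[<J]}$ and $F^{[\ge J]}$ for the corresponding partial
sums. The next two facts can be found in~\cite[Chapter~11]{ODo14}.

\begin{fact}\label{fact:ridge}
For unit vectors $u,u'\in\R^k$, the function $v\mapsto h_j(v\cdot u)$ equals its own
degree-$j$ component, and
$\E_{v\sim\Nor_k}[h_j(v\cdot u)h_j(v\cdot u')]=(u\cdot u')^j$.
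\end{fact}

\begin{fact}[Hypercontractivity]\label{fact:hc}
If $F$ is a polynomial of degree at most $j$ and $p\ge2$, then
$\|F\|_p\le(p-1)^{j/2}\|F\|_2$.
\end{fact}

Fact~\ref{fact:hc} extends from real to complex coefficients because
$\|F\|_p^2\le\|\mathrm{Re}\,F\|_p^2+\|\mathrm{Im}\,F\|_p^2$.

\paragraph{Geometric Facts}
As in~\cite{DKR23,DK26}, we find a good halfspace by comparing two nearby thresholds.

\begin{fact}\label{fact:slab}
Let $\ell:\R^d\to\R$ be affine, and let $I=[a,b)$. The average of the errors of the halfspaces
$\sign(\ell(x)-a)$ and $-\sign(\ell(x)-b)$ is $\frac12-\frac12\E[y\one\{\ell(x)\in I\}]$.
\end{fact}
\begin{proof}
The error of $f$ is $(1-\E[yf(x)])/2$, and the two halfspaces sum to $2\cdot\one\{\ell(x)\in I\}$.
\end{proof}

The last fact is the resolution of Bourgain's slicing problem, in its standard equivalent form
for log-concave densities. It is used only for Corollary~\ref{cor:examples}(b).

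\begin{fact}[\cite{KL25}]\label{fact:slicing}
There is a universal constant $C$ such that every log-concave density on $\R^d$ with mean zero
and identity covariance is bounded by $C^d$.
\end{fact}

\section{Main Results}\label{sec:main}

Section~\ref{ssec:generic} reduces SQ lower bounds to a tail bound for a single query.
Section~\ref{ssec:spread} constructs the hard labels and proves Theorem~\ref{thm:main}.
Section~\ref{ssec:examples} deduces Corollary~\ref{cor:examples}.

\subsection{Generic SQ Lower Bound}\label{ssec:generic}

Both of our lower bounds use the following form of the standard argument
(cf.~\cite{BFJ+94,Fel12}).

\begin{lemma}\label{lem:generic}
Fix a marginal $D$, a margin $\gamma\ge0$, and $\eps,\zeta,\beta>0$. Let $v$ be a random
variable that is \emph{good} with probability at least $0.95$. Suppose that:
\begin{enumerate}[label=(\roman*),leftmargin=0.9cm]
\item For each good $v$ there is a distribution $P_v$ with marginal $D$ and
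$\opt^\gamma\le\frac12-2\eps$.
\item For each query $q$ there is a function $\Delta_q$ with
$\Pr_v[\Delta_q(v)>\zeta]\le\beta$, such that
$|\E_{P_v}[q]-\E_{P_0}[q]|\le\Delta_q(v)$ for all good $v$.
\end{enumerate}
Then every SQ algorithm that reaches error $\opt^\gamma+\eps$ under $D$ makes more than
$1/(2\beta)-1$ queries, or a query of tolerance less than $3\zeta$.
\end{lemma}

\begin{proof}
Suppose that the algorithm makes at most $Q\le1/(2\beta)-1$ queries, all of tolerance at
least $3\zeta$. We use the oracle that answers $\E_{P_0}[q]$ whenever this answer is valid.
Note that (i) implies $\eps\le1/4$.

First assume $\zeta\ge\eps$. Let $y$ be independent of $x$ with mean $3s\eps$, where
$s\in\{\pm1\}$. All queries are then answered as under $P_0$, so the law of the output $h$ does
not depend on $s$. Letting $t\to\pm\infty$ shows that $\opt^\gamma\le\frac12-\frac32\eps$,
while $h$ has error $\frac12-\frac32s\eps\,\E[h(x)]$. Success requires $s\,\E[h(x)]\ge1/3$.
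For one of the two signs this has probability at most $1/2$, a contradiction.

Now assume $\zeta<\eps$. Fix the algorithm's coins and run it with the answers of $P_0$. This
determines at most $Q$ queries and a hypothesis $h$. Regard $yh(x)$ as one more query. With
probability at least $0.95-(Q+1)\beta\ge0.45$, the variable $v$ is good and
$\Delta_q(v)\le\zeta$ for all of these queries. For such $v$, the run on $P_v$ is the same as
the run on $P_0$, and its output has error at least $(1-\zeta)/2>\opt^\gamma+\eps$. Averaging
over the coins, we find a good $v$ on which the algorithm fails with probability at least
$0.45>1/3$.
\end{proof}

\subsection{Spread Marginals: Proof of Theorem~\ref{thm:main}}\label{ssec:spread}

We need two propositions. The first is the construction of~\cite{DK26}, in Fourier form and
for an arbitrary large frequency.

\begin{proposition}[A Wave with Vanishing Moments]\label{prop:wave}
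Let $m\ge1$ be an integer. For each $s\ge150\sqrt m$ there is a function $g_s:\R\to[0,1]$,
jointly measurable in $s$ and its argument, such that $\E[g_s(G)]\ge0.99$ and
\[
\E[\,g_s(G)\,e^{\ii sG}\,p(G)\,]=0\qquad\text{for every polynomial $p$ of degree less than $m$.}
\]
\end{proposition}

For the rest of this subsection, $\mu$ and $A$ are as in Definition~\ref{def:spread}, and we
write $\bar x=Ax$.

\begin{proposition}[Subgaussian Pieces]\label{prop:pieces}
Suppose that $H\ge3$. There are finitely many weights $w_i>0$, probability measures $\nu_i$ on
$\R^d$, and centers $a_i\in\R^k$ such that:
\begin{enumerate}[label=(\Alph*),leftmargin=0.9cm]
\item $\sum_iw_i\nu_i\le\mu$ and $\sum_iw_i\ge1/2$.
\item $\|\bar x-a_i\|>r$ for $\nu_i$-almost every $x$.
\item $\E_{x\sim\nu_i}\big[|u\cdot(\bar x-a_i)|^j\big]\le(j/H)^{j/2}$ for every unit vector
$u\in\R^k$ and every $j\ge3$.
\end{enumerate}
\end{proposition}

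We first deduce the theorem, and then prove the two propositions.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set
\[
\omega=\frac{150\sqrt m}{r},\qquad R=r^2H,\qquad\lambda=(R/m)^{1/16}.
\]
The assumptions on $\eps$ give $m\ge25$, $\Lambda\ge1$ and $H\ge3$. The definition of $m$
gives $R/m\ge4\cdot10^8\Lambda$, and also the first of the following inequalities:
\begin{equation}\label{eq:params}
\omega\le\frac{\eta}{128\,\eps},\qquad\lambda\ge3\Lambda^{1/16}\ge3 .
\end{equation}
Take the pieces from Proposition~\ref{prop:pieces}. For $\nu_i$-almost every $x$, define
\[
u_i(x)=\frac{\bar x-a_i}{\|\bar x-a_i\|},\qquad s_i(x)=\omega\|\bar x-a_i\| .
\]
By (B) we have $s_i(x)\ge150\sqrt m$, so Proposition~\ref{prop:wave} applies at this frequency.

For $v\in\R^k$ and $t\in\R$, let $P_{v,t}$ be the following mixture. With probability
$\eta w_i$, draw $x\sim\nu_i$ and then draw $y\in\{\pm1\}$ with mean
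\begin{equation}\label{eq:labels}
g_{s_i(x)}\big(v\cdot u_i(x)\big)\,\cos\big(\omega(v\cdot\bar x-t)\big).
\end{equation}
With the remaining probability, draw $x$ from the normalization of $D-\eta\sum_iw_i\nu_i$ and
let $y$ be a uniform sign. By (A) this is well defined, and the marginal of $P_{v,t}$ is
exactly $D$. We take $v\sim\Nor_k$ and verify the two conditions of Lemma~\ref{lem:generic}.

\begin{claim}\label{clm:opt}
With probability at least $0.95$ over $v$, there is a $t$ such that $P_{v,t}$ has
$\opt\le\frac12-2\eps$.
\end{claim}

\begin{proof}
Let $W=\sum_iw_i\in[1/2,1]$. Define a measure on $\R$, of total mass at most $W$, by
\[
\pi_v(I)=\sum_iw_i\,\E_{x\sim\nu_i}\Big[g_{s_i(x)}\big(v\cdot u_i(x)\big)\,
\one\{v\cdot\bar x\in I\}\Big].
\]
For fixed $x$, the variable $v\cdot u_i(x)$ is a standard Gaussian, and $v\cdot\bar x$ is a
centered Gaussian of variance at most one. Hence
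\[
\E_v\big[W-\pi_v([-3,3])\big]\le W\big(0.01+\Pr[|G|>3]\big)\le0.013\,W .
\]
By Markov's inequality, $\pi_v([-3,3])\ge W/2\ge1/4$ with probability at least $0.95$.

Fix such a $v$. At most $4\omega$ half-open intervals of length $2/\omega$ are needed to cover
$[-3,3]$. So some interval $I=[t-1/\omega,t+1/\omega)$ has $\pi_v(I)\ge1/(16\omega)$. For this
$t$, the cosine in \eqref{eq:labels} is at least $\cos1>1/2$ whenever $v\cdot\bar x\in I$.
Therefore
\[
\E_{P_{v,t}}\big[y\one\{v\cdot\bar x\in I\}\big]\ge\frac\eta2\,\pi_v(I)\ge\frac{\eta}{32\omega}.
\]
The function $x\mapsto v\cdot\bar x$ is affine. Fact~\ref{fact:slab} and \eqref{eq:params} now
give $\opt\le\frac12-\frac{\eta}{64\omega}\le\frac12-2\eps$.
\end{proof}

\begin{claim}\label{clm:query}
For every query $q$ there is a function $\Delta_q$ such that
$|\E_{P_{v,t}}[q]-\E_{P_0}[q]|\le\Delta_q(v)$ for all $v$ and $t$, and
$\Pr_v[\Delta_q(v)>\lambda^{-m}]\le2^{1-m\lambda^2}$.
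\end{claim}

\begin{proof}
Let $\psi_s(z)=g_s(z)e^{\ii sz}$. Since
$\omega(v\cdot\bar x-t)=\omega(v\cdot a_i-t)+s_i(x)\,v\cdot u_i(x)$, the mean
\eqref{eq:labels} equals
\[
\mathrm{Re}\Big[e^{\ii\omega(v\cdot a_i-t)}\,\psi_{s_i(x)}\big(v\cdot u_i(x)\big)\Big].
\]
The first factor has modulus one and does not depend on $x$. By \eqref{eq:odd}, we may
therefore take
\[
\Delta_q(v)=\sum_iw_i|F_i(v)|,\qquad\text{where}\quad
F_i(v)=\E_{x\sim\nu_i}\Big[q_1(x)\,\psi_{s_i(x)}\big(v\cdot u_i(x)\big)\Big].
\]

Fix $i$ and omit it from the notation. By Proposition~\ref{prop:wave} and $|\psi_s|\le1$, we
have an expansion
\[
\psi_{s(x)}=\sum_{j\ge m}c_j(x)h_j\qquad\text{with}\qquad\sum_j|c_j(x)|^2\le1 .
\]
Orthogonal projection in $L_2(\Nor_k)$ commutes with the expectation over $x$. So
Fact~\ref{fact:ridge} shows that $F^{[j]}=0$ for $j<m$, and that
$F^{[j]}(v)=\E_x[q_1(x)c_j(x)h_j(v\cdot u(x))]$ for $j\ge m$. Let $x,x'\sim\nu$ be
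independent. For every integer $n\ge m$,
\begin{align}
\|F^{[\ge n]}\|_2^2
&=\sum_{j\ge n}\E_{x,x'}\Big[q_1(x)q_1(x')\,c_j(x)\overline{c_j(x')}\,
\big(u(x)\cdot u(x')\big)^j\Big]\notag\\
&\le\E_{x,x'}\big[|u(x)\cdot u(x')|^n\big]\ \le\ (n/R)^{n/2}.\label{eq:tail}
\end{align}
The first inequality uses $|u(x)\cdot u(x')|\le1$ and $\sum_j|c_j(x)||c_j(x')|\le1$. For the
second, condition on $x'$ and apply (B) and (C) with the unit vector $u(x')$.

We split $F$ at degree $J=\lceil m\lambda^4\rceil$ and put $p=\lambda^2$. Recall that
$R=m\lambda^{16}$. For $m\le j<J$ we have $j/R\le\lambda^{-12}$, so \eqref{eq:tail} gives
$\|F^{[j]}\|_2\le\lambda^{-3j}$. By Fact~\ref{fact:hc},
\[
\|F^{[<J]}\|_p\le\sum_{j\ge m}\lambda^{j}\lambda^{-3j}\le2\lambda^{-2m}.
\]
Also $J/R\le2\lambda^{-12}\le\lambda^{-8}$, so \eqref{eq:tail} gives
$\|F^{[\ge J]}\|_2\le\lambda^{-2J}$.

Now restore the index $i$. We have $\Delta_q\le\Delta'+\Delta''$, where
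$\Delta'=\sum_iw_i|F_i^{[<J]}|$ and $\Delta''=\sum_iw_i|F_i^{[\ge J]}|$. Since
$\sum_iw_i\le1$, the triangle inequality gives $\|\Delta'\|_p\le2\lambda^{-2m}$ and
$\|\Delta''\|_2\le\lambda^{-2J}$, whatever the number of pieces. Using Markov's inequality with
$\lambda\ge3$ and $m\ge25$, we get
\begin{align*}
\Pr[\Delta'>\lambda^{-m}/2]&\le(4\lambda^{-m})^{\lambda^2}\le2^{-m\lambda^2},\\
\Pr[\Delta''>\lambda^{-m}/2]&\le4\lambda^{2m-4J}\le2^{-J}\le2^{-m\lambda^2}.
\end{align*}
Adding the two bounds proves the claim.
\end{proof}

By the two claims, Lemma~\ref{lem:generic} applies with $\gamma=0$, $\zeta=\lambda^{-m}$ and
$\beta=2^{1-m\lambda^2}$. By \eqref{eq:params},
\[
3\zeta\le3^{1-m}\Lambda^{-m/16}\le(2\Lambda)^{-m/16},
\qquad
\frac1{2\beta}-1\ge2^{9m\Lambda^{1/8}-2}-1\ge2^{m\Lambda^{1/8}} .
\]
Theorem~\ref{thm:main} follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wave}]
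The standard Gaussian density exceeds $1/5$ on $[0,1]$. So $\Nor_1$ is a mixture of the uniform
distribution on $[0,1]$, with weight $1/5$, and another distribution. Let $K=500m$. Draw
independent standard Gaussians $X_1,\dots,X_K$ through this mixture, and let $B$ count those
drawn from the uniform component. Since $(s/2\pi)^2>K$, we can also draw an independent centered
Gaussian $X_0$ of variance $(s/2\pi)^2-K$. Then
\[
G=\frac{2\pi}{s}\sum_{l=0}^KX_l
\]
is a standard Gaussian. Define $g_s(z)=\Pr[B\ge m\mid G=z]$. This is a ratio of two densities
given by explicit convolutions, so it is jointly measurable in $(s,z)$. The variable $B$ has
mean $100m$ and variance $80m$. By Chebyshev's inequality,
$\E[g_s(G)]=\Pr[B\ge m]\ge1-80m/(99m)^2\ge0.99$.

For a polynomial $p$ of degree less than $m$,
\[
\E[g_s(G)e^{\ii sG}p(G)]=\E\Big[\one\{B\ge m\}\,p(G)\prod_{l=0}^Ke^{2\pi\ii X_l}\Big].
\]
Condition on the set of uniform summands and on the values of all other summands. Then $p(G)$
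is a polynomial of degree less than $m$ in $B$ independent uniform variables. If $B\ge m$, each
of its monomials omits one of these variables, say $U$. Since $\E[e^{2\pi\ii U}]=0$, every
monomial contributes zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pieces}]
We remove the pieces one at a time. Let $\mu_0\le\mu$ be the measure that remains, and suppose
that its mass is at least $1/2$. For $a\in\R^k$, put
\[
Z(a)=\int e^{-H\|\bar x-a\|^2/2}\,d\mu_0(x).
\]
This function is continuous and vanishes at infinity, so it has a maximizer $a$. Since
$\|\bar x\|\le1$, we have $Z(a)\ge Z(0)\ge e^{-H/2}/2$. Define a weight $w$ and a probability
measure $\nu$ by
\[
w\,d\nu(x)=e^{-H\|\bar x-a\|^2/2}\,\one\{\|\bar x-a\|>r\}\,d\mu_0(x).
\]
Then $w\nu\le\mu_0$, and (B) holds. The excluded ball has $\mu$-mass at most $e^{-H}$, and
$e^{-H}\le e^{-H/2}/4$ because $H\ge3$. Hence
\begin{equation}\label{eq:weight}
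w\ge Z(a)-e^{-H}\ge Z(a)/2\ge e^{-H/2}/4 .
\end{equation}

To prove (C), let $\xi\in\R^k$. Completing the square gives
\[
\xi\cdot(\bar x-a)-\frac H2\|\bar x-a\|^2
=\frac{\|\xi\|^2}{2H}-\frac H2\Big\|\bar x-a-\frac\xi H\Big\|^2 .
\]
By \eqref{eq:weight} and the maximality of $Z(a)$,
\[
\E_\nu\big[e^{\xi\cdot(\bar x-a)}\big]\le e^{\|\xi\|^2/(2H)}\,\frac{Z(a+\xi/H)}{w}
\le2e^{\|\xi\|^2/(2H)} .
\]
For $\theta>0$ and real $z$, we have $|z|^j\le(j/(e\theta))^j(e^{\theta z}+e^{-\theta z})$.
Taking $\theta=\sqrt{jH}$ and $\xi=\pm\theta u$, we obtain
\[
\E_\nu\big[|u\cdot(\bar x-a)|^j\big]\le4e^{-j/2}(j/H)^{j/2}\le(j/H)^{j/2}
\qquad\text{for }j\ge3 .
\]

Replace $\mu_0$ by $\mu_0-w\nu$ and repeat. By \eqref{eq:weight}, the remaining mass falls below
$1/2$ after finitely many steps. At that point (A) holds.
\end{proof}

\subsection{Examples: Proof of Corollary~\ref{cor:examples}}\label{ssec:examples}

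In each case we show that $D$ is $(\Omega(d),\Omega(1),\Omega(1))$-spread. For
$d^{-1/3}\le\eps\le\eps_0$ and large $d$, Theorem~\ref{thm:main} then applies with
$m=\Omega(1/\eps^2)$ and $\Lambda=\Omega(d^{1/3})$, which gives the corollary. Note that being
spread is invariant under invertible affine maps.

\emph{Case (a).} Let $\mu$ be $D$ conditioned on $\|x\|\le2\sqrt d$, an event of probability at
least $3/4$. Let $Ax=x/(2\sqrt d)$ and $r=1/(40L)$. The unit ball of $\R^d$ has volume at most
$(2\pi e/d)^{d/2}$. So every ball of radius $2r\sqrt d$ has $\mu$-mass at most
$\frac43(2rL\sqrt{2\pi e})^d\le e^{-d}$. Thus $D$ is $(d,1/(40L),1/2)$-spread.

\emph{Case (b).} After an invertible affine map, $D$ has mean zero and identity covariance.
By Fact~\ref{fact:slicing}, it then satisfies (a) with a universal $L$.

\emph{Case (c).} The vector $(X+\sigma Z)/\sqrt2$ has expected squared norm at most $d$ and
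density at most $(\pi\sigma^2)^{-d/2}$. It satisfies (a) with $L=1/\sigma$, so the exponent is
$m=\Omega(\sigma^2/\eps^2)$.

\emph{Case (d).} Call a point \emph{light} if its probability is at most $2^{-\kappa d/2}$, and
let $\rho$ be the total mass of the light points. There are at most $2^{\kappa d/2}$ other
points, so $\kappa d\le1+\kappa d/2+\rho d$. Hence $\rho\ge\kappa/4$ for large $d$. Let $\mu$ be
$D$ conditioned on the light points, and let $Ax=x/\sqrt d$. Choose $r\in(0,1/2]$ so that the
binary entropy of $r^2$ is at most $\kappa/4$. Two points whose images lie in one ball of radius
$r$ differ in at most $r^2d$ coordinates. Such a ball therefore contains the images of at most
$2^{\kappa d/4}$ points, and their $\mu$-mass is at most
$(4/\kappa)2^{-\kappa d/4}\le e^{-\kappa d/8}$ for large $d$. Thus $D$ is
$(\kappa d/8,r,\kappa/4)$-spread. \qed

\section{Matching Bounds for Every Marginal on the Unit Ball}\label{sec:char}

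We now prove Theorem~\ref{thm:char} and Corollary~\ref{cor:dichotomy}. Write $N=N_D(\delta)$.
Let $V$ be the range of $\Pi$, and let $k=\dim V\le2\delta^{-3}$. Projecting the center of a
ball onto $V$ does not decrease its intersection with $V$, so we may take all centers in $V$.

\begin{proof}[Proof of Theorem~\ref{thm:char}]
\emph{Upper bound.} Let $c_1,\dots,c_N\in V$ be the centers of an optimal cover. Let $C_j$ be the
set of $x$ for which $c_j$ is the first center within distance $\delta$ of $\Pi x$. Let
$\mathcal F$ be the class of classifiers that are constant on each $C_j$ and equal to $1$
elsewhere.

Fix a unit vector $w$ and a threshold $t$. The matrix $\E[xx^\top]$ has trace at most one, so its
eigenvalues on $V^\perp$ are at most $\delta^3$. By Markov's inequality,
$|w\cdot(x-\Pi x)|\le\delta$ with probability at least $1-\delta$. So with probability at least
$1-2\delta$, the point $x$ lies in some $C_j$ and $|w\cdot x-w\cdot c_j|\le2\delta$. Labeling
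each $C_j$ by $\sign(w\cdot c_j-t)$ shows that the best member of $\mathcal F$ has error at most
$\opt^{2\delta}+2\delta$.

The algorithm queries $y\one\{x\in C_j\}$ with tolerance $\delta/N$ for each $j$, and labels $C_j$
by the sign of the answer. A wrong sign costs at most $\delta/N$. The total error is at most
$\opt^{2\delta}+3\delta\le\opt^{3\delta}+3\delta$.

\smallskip
\emph{Lower bound.} As long as there is a ball $B\subseteq V$ of radius $\delta$ such that the
remaining part of $\{x:\Pi x\in B\}$ has mass greater than $1/N$, delete that set. Fewer than $N$
sets are deleted. By the definition of $N$, the remaining set $T$ has $D(T)>\delta$. Let $\mu$ be
the unnormalized restriction of $D$ to $T$. It satisfies
$\mu(\{x:\|\Pi x-c\|\le\delta\})\le1/N$ for all $c\in V$.

Set $\omega=3\delta^{-3}$ and $\gamma=\eps=\delta^6/1000$. Let $v$ be a standard Gaussian on $V$.
Let $P_{v,t}$ have marginal $D$ and
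\[
\E[y\mid x]=\one\{x\in T\}\cos(\omega(v\cdot x-t)).
\]
For a query $q$, put $\Delta_q(v)=|\int q_1(x)e^{\ii\omega v\cdot x}\,d\mu(x)|$. By
\eqref{eq:odd}, this bounds $|\E_{P_{v,t}}[q]-\E_{P_0}[q]|$ for every $t$. The unit ball of $V$ is
covered by $(3/\delta)^k$ balls of radius $\delta$, so
$\ln N\le4\delta^{-4}\le\omega^2\delta^2/2$. Therefore
\begin{equation}\label{eq:kernel}
\E_v[\Delta_q(v)^2]\le\iint e^{-\omega^2\|\Pi x-\Pi x'\|^2/2}\,d\mu(x)\,d\mu(x')
\le\frac1N+e^{-\omega^2\delta^2/2}\le\frac2N .
\end{equation}

Call $v$ good if $0<\|v\|\le10\sqrt k$ and $\mu(\{x:|v\cdot x|\le3\})\ge D(T)/2$. By Markov's
inequality, these conditions fail with probability at most $0.01$ and $0.006$, respectively. Fix a
good $v$, and define
\begin{align*}
a_t&=\mu\big(\{x: v\cdot x\in[t-1/\omega,t+1/\omega)\}\big),\\
b_t&=D\big(\{x: v\cdot x\text{ is within }\gamma\|v\|\text{ of }t-1/\omega
\text{ or of }t+1/\omega\}\big).
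\end{align*}
By Fact~\ref{fact:slab}, one of the two halfspaces with thresholds $t\pm1/\omega$ has error at most
$\frac12-a_t/4$ under $P_{v,t}$. Its margin error is larger by at most $b_t$. For $t$ uniform on
$[-4,4]$,
\[
\E_t[a_t]\ge\frac\delta2\cdot\frac{2/\omega}{8}=\frac{\delta^4}{24},
\qquad
\E_t[b_t]\le\frac{4\gamma\|v\|}{8}\le5\gamma\sqrt k\le\frac{\delta^4}{125}.
\]
So for some $t$, the distribution $P_{v,t}$ has
$\opt^\gamma\le\frac12-\frac{\delta^4}{96}+\frac{\delta^4}{125}\le\frac12-2\eps$.

Finally, consider a learner that uses $S\ge1$ queries of tolerance $1/S$. Apply
Lemma~\ref{lem:generic} with $\zeta=1/(3S)$. By \eqref{eq:kernel}, we may take $\beta=18S^2/N$.
The lemma gives $S+1>N/(36S^2)$. Hence $N<72S^3$, and $S\ge N^{1/3}/5$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
Write $D=D_d$. Let $M(\delta)$ be the least number of balls of radius $\delta$ that cover all but
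$\delta$ of the mass of $D$. Projecting a cover shows that $N_D(\delta)\le M(\delta)$. For
$\delta'=\min\{\delta,1/(2d)\}$ the projection $\Pi$ is the identity, so
$M(\delta)\le M(\delta')=N_D(\delta')$. The density bound gives
$\opt\le\opt^\gamma\le\opt+\gamma\,\poly(d)$.

If (i) holds, then $\SQ_D(\delta)\le\poly(d/\delta)$ for all $\delta$, and the lower bound of
Theorem~\ref{thm:char} at $\delta'$ gives (ii). If (ii) holds, the upper bound with
$\delta=\eps/\poly(d)$ gives (i).

For the last statement, take $\delta=\eps/\poly(d)$ and an integer $n=\poly(d/\delta)$ with
$n\ge M(\delta)/\delta$. Draw $n$ examples as centers. A ball of mass $p$ contains no center with
probability at most $e^{-np}$, and $pe^{-np}\le1/n$. So the expected mass of the points farther
than $2\delta$ from all centers is at most $\delta+M(\delta)/n\le2\delta$. With probability at
least $0.9$ this mass is at most $20\delta$. In that case, some classifier that is constant on the
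Voronoi cells of the centers has error at most $\opt^{2\delta}+20\delta$. A majority vote in each
cell minimizes the empirical error over these at most $2^n$ classifiers. With $O(n/\delta^2)$
further examples, it comes within $\delta$ of the best one with probability at least $0.9$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The $d^{\Omega(1/\eps^2)}$ SQ complexity of agnostically learning halfspaces follows from the
entropy of the marginal alone. Under the conditions of Corollary~\ref{cor:dichotomy}, fully
polynomial SQ learning is possible only when a histogram rule already achieves it.

Two questions remain. First, our lower bounds are for SQ algorithms. It would be interesting to
base them on a standard hardness assumption for all efficiently samplable spread marginals.
Second, Theorem~\ref{thm:main} is optimal as a function of $H$ and $\eps$, but we do not claim a
matching upper bound at fixed $\eps$ under each spread marginal. Which marginals admit SQ
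complexity $d^{f(\eps)}$ for some function $f$?

\end{document}
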